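# Which Minima Trap Directional Gaussian Smoothing? A Sharp Depth Threshold on Random Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional Gaussian smoothing (DGS) gradient was designed to carry a black-box optimizer past local minima. We ask where it can still get stuck. We answer this for a standard model of a rugged loss, the Gaussian field with squared-exponential covariance in high dimension $d$. Let $\rho$ be the correlation between the DGS gradient and the true gradient. In a box, the stable zeros of the DGS gradient occur at loss values $-u\sqrt d$, and the depths $u$ asymptotically fill exactly the half-line $[\rho+1/\rho,\infty)$. Local minima already occur at depth $2$. On a large ball, a suitable smoothing radius therefore makes every stable zero nearly a global minimizer, although the loss has exponentially many poor local minima. When a quadratic bowl is added, all stable zeros disappear at a radius far below the one that makes the zero unique. The results cover the exact DGS gradient and every Gauss–Hermite estimator of it, and they hold with probability tending to one.

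## 1 Introduction

Evolution strategies minimize a loss $F:\mathbb R^d\to\mathbb R$ from function values alone. Those based on Gaussian smoothing (GS) follow an estimate of the gradient of a Gaussian convolution of $F$. Zhang, Tran, Lu and Zhang [1] proposed instead to smooth each of $d$ orthogonal directional derivatives along its own direction only. The resulting DGS gradient can be computed by one-dimensional quadrature. In their experiments it passed over local minima that stopped other methods.

For GS it is clear where descent can end: at the local minima of the smoothed loss. For DGS there is no smoothed loss, because each component differentiates a different function. This raises the question studied here: *on a generic rugged landscape, which points can trap DGS descent?*

The answer depends on the rotational part of the DGS field. A zero of the field is stable only if the surrounding well is steep enough to overcome this part. In high dimension the competition produces a sharp threshold on the loss value, and the smoothing radius can move the threshold arbitrarily deep.

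**Summary of contributions.** (1) We determine the limiting set of loss values at which DGS descent can be trapped (Theorem 1). (2) We give a smoothing radius at which traps exist and all of them are nearly globally optimal (Theorem 2). (3) For a rugged quadratic bowl we locate two transitions, one where traps disappear and a much later one where the equilibrium becomes unique (Theorem 3).

**Related works.** Three lines of work are relevant.

(1) *Analysis of smoothing methods.* Convergence rates are known for GS [2], for random orthogonal differences [3], and for DGS on strongly convex losses [1]. The closest result on DGS is due to Tran, Du and Zhang [4]. They treat a strongly convex loss plus noise that is periodic or high-frequency along the search directions, or that vanishes at the minimizer. Our landscape has none of these properties. To our knowledge, the stable zeros of DGS on a random landscape have not been studied.

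(2) *Random landscapes.* Expected numbers of critical points and minima of isotropic Gaussian losses were computed in [5, 6, 7]. The threshold depth $2$ for local minima comes from that theory.

(3) *Random non-gradient fields.* The idea that a non-conservative force destabilizes shallow states and spares deep ones appears in the physics of glasses [8]. Fyodorov and Khoruzhenko [9] and Ben Arous, Fyodorov and Khoruzhenko [10] computed expected numbers of equilibria and of stable equilibria for isotropic fields with independent gradient and solenoidal parts. The two formulas in Theorem 3(b), and the existence of a phase without stable equilibria, were found by them for that model. On the sphere, Garcia [11] computed first moments, including a stability threshold for the Lagrange multiplier, and Kivimae [12] proved concentration for pure $p$-spin fields with large $p$. Typical counts are studied with replicas in [13].

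The DGS field is not isotropic and is determined by a single scalar loss, so those results do not apply to it directly. Beyond the reduction to an elliptic random matrix, we obtain a threshold in terms of the loss itself. We also prove that traps exist with high probability down to this threshold, which an expected count cannot show.

## 2 Black-box optimization on a random landscape

Let $f$ be the centered Gaussian field on $\mathbb R^d$ with covariance $\mathbb E f(x)f(y)=e^{-|x-y|^2/2}$. We consider the loss
$$
F(x)=f(x)+\tfrac12\mu\sqrt d\,|x|^2,\qquad \mu\ge0 .
$$
The factor $\sqrt d$ puts the Hessians of the two terms on the same scale. We call $u(x)=-f(x)/\sqrt d$ the *depth* of $x$, and write $B_r$ for the ball of radius $r$ about the origin.

Fix a radius $\sigma>0$ and an orthonormal frame. Since the law of $F$ is rotation invariant, we may take the frame to be $e_1,\dots,e_d$. Define
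$$
DF=(D_1F,\dots,D_dF),\qquad D_iF(x)=\sigma^{-1}\,\mathbb E_v\big[v\,F(x+\sigma ve_i)\big].
$$
If $v\sim\mathcal N(0,1)$, this is the DGS gradient of [1]. If $v$ is distributed according to the $M$-point Gauss–Hermite rule for $\mathcal N(0,1)$, with $M\ge2$, it is their DGS estimator. We fix any one of these rules. In each case $v$ is symmetric and $\mathbb Ev^2=1$. DGS descent is the iteration
$$
x_{t+1}=x_t-\lambda\,DF(x_t).\tag{1}
$$

An *equilibrium* is a zero of $DF$. A matrix is *stable* if all its eigenvalues have nonnegative real part. A *trap* is an equilibrium at which the Jacobian of $DF$ is stable. Appendix B justifies the name. Almost surely, each trap attracts (1) when $\lambda$ is small enough. For any fixed $\lambda>0$, almost surely, the initial states from which (1) converges to anything other than a trap form a Lebesgue null set.

"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, all other parameters being fixed. The letter $c$ denotes positive constants independent of $d$.

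## 3 New results: a depth threshold for directional Gaussian smoothing

We compute the Jacobian of the DGS gradient in §3.1 and state the main results in §3.2.

***Key idea:*** *After normalization, the Jacobian of $Df$ at a point of depth $u$ is $\rho u$ times the identity plus an independent nonsymmetric random matrix. The spectrum of that matrix extends to $-(1+\rho^2)$, so stability requires $\rho u\ge1+\rho^2$.*

### 3.1 The Jacobian of the DGS gradient

The operator $D_i$ multiplies $e^{\mathrm i k\cdot x}$ by $\mathrm i\psi(k_i)$, where
$$
\psi(s)=\sigma^{-1}\mathbb E[v\sin(\sigma vs)].
$$
The function $\psi$ is odd, bounded and $1$-Lipschitz. With $Z\sim\mathcal N(0,1)$, put
$$
a=\big(\mathbb E\psi(Z)^2\big)^{1/2},\qquad
\rho=\frac{\mathbb E[Z\psi(Z)]}{a}=\frac{\mathbb E[v^2e^{-\sigma^2v^2/2}]}{a},\qquad m=\frac\mu a .
$$
Then $0<a\le1$ and $0<\rho<1$. The number $a$ is the standard deviation of $D_if(x)$, and $\rho$ is its correlation with $\partial_if(x)$. The ordinary gradient corresponds to $\psi(s)=s$ and $a=\rho=1$. We normalize the field as $Y=DF/(a\sqrt d)$.

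**Proposition 1.** *At each $x$,*
$$
\nabla Y(x)=\big(m+\rho u(x)\big)I+W(x),
$$
*where $u(x)\sim\mathcal N(0,1/d)$, $Y(x)\sim\mathcal N(mx,I/d)$ and the centered Gaussian matrix $W=W(x)$ are independent. The diagonal entries and the pairs $(W_{ij},W_{ji})$, $i<j$, are independent, with*
$$
\mathbb EW_{ij}^2=\frac1d,\qquad \mathbb EW_{ij}W_{ji}=\frac{\rho^2}d\quad(i\ne j),\qquad \mathbb EW_{ii}^2=\frac\beta d,
$$
*where $\beta=\operatorname{Var}(Z\psi(Z))/a^2>0$.*

*Proof.* The quadratic term of $F$ contributes $mx$ to $Y$. The spectral measure of $f$ is $\mathcal N(0,I)$. Hence two Fourier multipliers $P,P'$, applied to $f$ at $x$ and $y$, give random variables with covariance
$$
\mathbb E_k\big[e^{\mathrm ik\cdot(x-y)}P(k)\overline{P'(k)}\big],\qquad k\sim\mathcal N(0,I).\tag{2}
$$
The multipliers of $f$, $D_if$, $\partial_jD_if$ for $j\ne i$, and $\partial_iD_if+a\rho f$ are
$$
1,\qquad \mathrm i\psi(k_i),\qquad -k_j\psi(k_i),\qquad a\rho-k_i\psi(k_i).
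$$
Their squared norms are $1$, $a^2$, $a^2$ and $a^2\beta$. By parity and the independence of the coordinates of $k$, they are mutually orthogonal, except that $\mathbb E[k_j\psi(k_i)k_i\psi(k_j)]=a^2\rho^2$. Uncorrelated jointly Gaussian variables are independent. $\square$

### 3.2 The traps of DGS descent

We begin with a box, the usual search domain for benchmark functions.

**Theorem 1 (depth threshold).** *Let $\mu=0$, and fix $\sigma,L,\varepsilon>0$.*

*(a) For large $d$, with probability at least $1-e^{-cd^2}$, every trap in $[-L,L]^d$ has depth at least $\rho+1/\rho-\varepsilon$.*

*(b) For every $u_0\ge\rho+1/\rho$, w.h.p. the box contains at least $2^{d-1}$ traps with depth within $\varepsilon$ of $u_0$.*

As $\sigma$ runs from $0$ to $\infty$, the correlation $\rho$ passes continuously from $1$ to $0$ (see §4.1). On a ball the maximal depth stays bounded as $d\to\infty$, so the threshold can be placed just short of it.

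**Theorem 2 (all traps are nearly optimal).** *Let $\mu=0$.*

*(a) For every $\varepsilon\in(0,\frac12)$ there is $r_1$ such that the following holds for $r\ge r_1$. Choose $\sigma$ with*
$$
1/\rho=(1-\varepsilon)\sqrt{2\log r}.
$$
*Then w.h.p. $B_r$ contains at least $2^{d-1}$ traps, and every trap $x\in B_r$ satisfies*
$$
F(x)\le(1-2\varepsilon)\min_{B_r}F<0 .
$$
*At the same time, $F$ has at least $2^{d-1}$ local minima $y\in B_r$ with $F(y)\ge\varepsilon\min_{B_r}F$.*

*(b) For any $r,\sigma>0$ with $\rho^{-2}>2\log r-1$, w.h.p. $B_r$ contains no trap.*

Next we add the bowl, which supplies the global structure that DGS is meant to exploit. Let $N_{\rm eq}$ and $N_{\rm trap}$ count the equilibria and the traps in $\mathbb R^d$.

**Theorem 3 (two transitions).** *Let $\mu>0$.*

*(a) If $m>1$, then w.h.p. $N_{\rm eq}=N_{\rm trap}=1$.*

*(b) If $m<1$, then*
$$
\begin{aligned}
\lim_{d\to\infty}\frac1d\log\mathbb EN_{\rm eq}&=\log\frac1m-\frac{1-m^2}2>0,\\
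\lim_{d\to\infty}\frac1d\log\mathbb EN_{\rm trap}&=\log\frac1m-(1-m)-\frac{(1-m)^2}{2\rho^2}.
\end{aligned}
$$
*If also $\rho^{-2}>1+2\log(1/\mu)$, then w.h.p. there is no trap. In that case, for each fixed $\lambda>0$, w.h.p. the iteration (1) fails to converge from almost every initial state.*

*(c) For every $\varepsilon\in(0,1)$ there is $\mu_1>0$ such that, if $\mu\le\mu_1$ and $1/\rho\le(1-\varepsilon)\sqrt{2\log(1/\mu)}$, then w.h.p. $N_{\rm trap}\ge2^{d-1}$.*

By (b) and (c), the traps of a typical landscape disappear at $\rho^{-2}=(2+o(1))\log(1/\mu)$ as $\mu\to0$. The proofs are in the Appendix.

## 4 Examples

### 4.1 The exact gradient and its quadrature rules

For the exact DGS gradient, $\psi(s)=se^{-\sigma^2s^2/2}$, which gives
$$
a^2=(1+2\sigma^2)^{-3/2},\qquad \rho^2=\frac{(1+2\sigma^2)^{3/2}}{(1+\sigma^2)^3}.
$$
For $M=2$ and $M=3$ we have $\psi(s)=\sin(hs)/h$, with $h=\sigma$ and $h=\sqrt3\sigma$ respectively. This gives
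$$
a^2=\frac{1-e^{-2h^2}}{2h^2},\qquad \rho^2=\frac{h^2}{\sinh(h^2)}.
$$
At $\sigma=2$ the threshold depth is about $2.6$ for the exact gradient and about $82$ for the three-point rule. At nonlocal radii, the quadrature rule thus has a large effect on where descent can stop.

For every rule, $a$ and $\rho$ are continuous in $\sigma$ and tend to $1$ as $\sigma\to0$, by dominated convergence. Moreover,
$$
\rho\to0\ \text{ as }\sigma\to\infty,\qquad\text{and}\qquad \rho\le C_0a\ \text{ for all }\sigma>0,\tag{3}
$$
where $C_0$ depends only on the rule. For the exact gradient this follows from the formulas above. For a Gauss–Hermite rule, let $v'$ be an independent copy of $v$. As $\sigma\to\infty$, the quantity $\sigma^2a^2=\mathbb E[vv'e^{-\sigma^2(v-v')^2/2}]$ tends to $\mathbb E[v^2;v=v']>0$, while $a\rho$ decays exponentially. Hence $\rho/a\to0$, and (3) follows.

### 4.2 Comparison with standard Gaussian smoothing

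To compare at the same root-mean-square probing distance $\sigma$, convolve $F$ with $\mathcal N(0,\sigma^2I/d)$. The random part then has covariance
$$
(1+2\sigma^2/d)^{-d/2}\exp\Big(-\frac{|x-y|^2}{2+4\sigma^2/d}\Big).
$$
This is a rescaled copy of the original model, with amplitude tending to $e^{-\sigma^2/2}$ and length scale tending to $1$. Relative to that amplitude, its local minima still begin at depth $2$. By [5, 7], the expected numbers of critical points and of minima cease to grow exponentially at the same radius, given by $e^{-\sigma^2/2}=\mu$.

The table lists the critical radii to leading order as $R=1/\mu\to\infty$. The first row concerns expected counts. The other rows follow from Theorem 3.

| Search direction | Traps cease to be abundant | Equilibria cease to be abundant |
|---|---|---|
| GS gradient | $(2\log R)^{1/2}$ | $(2\log R)^{1/2}$ |
| Exact DGS gradient | $2^{5/6}(\log R)^{1/3}$ | $R^{2/3}/\sqrt2$ |
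| DGS, $M=2$ | $(\log\log R)^{1/2}$ | $R/\sqrt2$ |
| DGS, $M=3$ | $(\frac13\log\log R)^{1/2}$ | $R/\sqrt6$ |

DGS removes traps at a smaller probing distance than GS, but it needs a much larger one to make the equilibrium unique.

## 5 Conclusion and discussion

On a Gaussian landscape, DGS escapes shallow minima by making equilibria unstable. The effect is governed by one number, the correlation $\rho$ with the true gradient, and traps begin at depth $\rho+1/\rho$.

**Limitations.** (1) *Running time.* The theorems say where descent can stop. They do not say that a trap is reached, or how quickly, so Theorem 2 is not an efficient global optimization guarantee. (2) *The model.* We use the squared-exponential covariance, for which the loss value determines the scalar part of the Jacobian. (3) *Fixed parameters.* The frame and radius do not change during the iteration, and $d\to\infty$ is taken before $r\to\infty$ or $\mu\to0$.

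**Future work.** Between the two transitions of Theorem 3 the iterates do not converge, and it would be useful to know which loss values they visit. A related question is whether a slowly decreasing radius, as in the experiments of [1], finds the deep traps that become stable first.

# Appendix

Throughout, $\tau=\rho^2$. We use Dudley's entropy bound, Gaussian concentration, Gaussian isoperimetry and hypercontractivity, all of which can be found in [14].

## A Additional information on the random matrix in §3.1

Let $\mathcal E_\tau\subset\mathbb C$ be the filled ellipse centered at $0$ with real semi-axis $1+\tau$ and imaginary semi-axis $1-\tau$. We use three known results on matrices $W$ with the covariance structure of Proposition 1.

- **(F1)** For $\tau<1$ and any $\beta$, the empirical eigenvalue distribution of $W$ converges weakly in probability to the uniform law on $\mathcal E_\tau$ [15].
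- **(F2)** For $0\le\tau\le1$, $\beta\ge0$ and $\varepsilon>0$, there is $c>0$ such that w.h.p. the least singular value satisfies $s_{\min}(W-zI)\ge c$ for all $z$ with $\operatorname{dist}(z,\mathcal E_\tau)\ge\varepsilon$ [16, Theorem 2.10].
- **(F3)** For $\tau<1$, $\beta=1+\tau$ and $t<1+\tau$, we have $\mathbb P(tI+W\text{ is stable})\le e^{-cd^2}$ for large $d$. This is a consequence of the large deviation principle for the real elliptic ensemble, which extends [17]; see [10, Eq. 21] and [11, §4].

The mean of $\log|t+z|$ over $z\in\mathcal E_\tau$, for real $t$, is the classical potential
$$
U(t)=\begin{cases}\dfrac{t^2}{2(1+\tau)}-\dfrac12,&|t|\le1+\tau,\\[2mm] \log w+\dfrac{\tau}{2w^2},&|t|=w+\tau/w,\ w\ge1;\end{cases}
$$
see [11, §2] and the references there. It is $C^1$, with $U'(t)=t/(1+\tau)$ in the first case and $U'(t)=\operatorname{sgn}(t)/w$ in the second.

The next bound follows from an exact formula. Related formulas for $\beta=1+\tau$ appear in [18].

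**Proposition 2.** *Let $\tau<1$. For every $\varepsilon>0$ there is $C$ such that, for all $d$ and all real $t$,*
$$
\mathbb E\det(tI+W)^2\le C\sqrt d\,e^{2d(U(t)+\varepsilon)}.
$$

*Proof.* Expand $b_d=\mathbb E\det(yI+\sqrt dW)^2$ as a sum over pairs of permutations $\pi,\pi'$. A term vanishes unless each unordered pair $\{i,j\}$, $i\ne j$, is used an even number of times. So the cycles of length at least $3$ in $\pi$ and $\pi'$ agree up to orientation, and on the remaining indices both permutations are involutions.

Each term factors over the connected components of the union of the two permutations. On $n$ given indices, the possible components have the following total signed weights.

| Component | Size | Total weight |
|---|---|---|
| Common fixed point | $n=1$ | $y^2+\beta$ |
| Common transposition | $n=2$ | $1+2\tau^2$ |
| Path of alternating transpositions | $n\ge2$ | $n!\,y^2(-\tau)^{n-1}$ |
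| Cycle of alternating transpositions | even $n\ge4$ | $(n-1)!\,\tau^n$ |
| Common cycle, equal or opposite orientation | $n\ge3$ | $(n-1)!\,(1+\tau^n)$ |

The exponential formula gives
$$
\sum_{d\ge0}b_d\frac{z^d}{d!}=\frac{\exp\big(\frac{y^2z}{1+\tau z}+(\beta-1-\tau)z\big)}{(1-z)(1-\tau z)\sqrt{1-\tau^2z^2}}.
$$
On the circle $|z|=\zeta<1$ we have $\operatorname{Re}\frac z{1+\tau z}\le\frac\zeta{1+\tau\zeta}$. Take $y=t\sqrt d$. Cauchy's estimate and Stirling's formula give, uniformly in $0<\zeta\le e^{-2\varepsilon}$,
$$
\mathbb E\det(tI+W)^2\le C\sqrt d\,\exp\Big(d\Big[\frac{t^2\zeta}{1+\tau\zeta}-\log\zeta-1\Big]\Big).
$$
Put $w=1$ when $|t|\le1+\tau$. The bracket equals $2U(t)$ at $\zeta=w^{-2}$. Its first term increases with $\zeta$, so the bracket is at most $2U(t)+2\varepsilon$ at $\zeta=e^{-2\varepsilon}w^{-2}$. $\square$

Define the *stability margin* of a matrix by
$$
\mathfrak s(A)=\inf_{\operatorname{Re}z\ge0}s_{\min}(A+zI).
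$$
It is $1$-Lipschitz in the operator norm, and $\mathfrak s(A+tI)$ is nondecreasing in $t$. If $\mathfrak s(A)>0$, then all eigenvalues of $A$ have positive real part.

**Proposition 3.** *(a) If $\tau<1$, $\beta>0$ and $t<1+\tau$, then $\mathbb P(tI+W\text{ is stable})\le e^{-cd^2}$ for large $d$.*

*(b) For every $\varepsilon>0$ there is $\kappa(\varepsilon)\in(0,1]$, independent of $\tau\in[0,1]$ and $\beta$, such that for large $d$*
$$
\mathbb P\big(\mathfrak s((1+\tau+\varepsilon)I+W)<2\kappa(\varepsilon)\big)\le e^{-cd}.
$$

*Proof.* (a) The law of $W$ differs from the law in (F3) only in the variance of its $d$ independent diagonal entries. For some $q>1$, the likelihood ratio therefore has $L^q$ norm $e^{O(d)}$. Apply Hölder's inequality and (F3).

(b) Up to a diagonal matrix whose norm tends to zero in probability,
$$
W=\sqrt{(1+\tau)/2}\,S+\sqrt{(1-\tau)/2}\,A .
$$
Here $S$ and $A$ are independent symmetric and antisymmetric matrices with zero diagonal and independent $\mathcal N(0,1/d)$ entries above it. W.h.p. $\|S\|,\|A\|\le3$.

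For each $\tau_0\in[0,1]$, (F2) with $\beta=0$ gives a positive lower bound on the margin. Half of that bound persists for $\tau$ in a neighborhood of $\tau_0$. By compactness there is $\kappa(\varepsilon)$ such that, for every $\tau$ and $\beta$, the margin is w.h.p. at least $3\kappa(\varepsilon)$. The margin is an $O(d^{-1/2})$-Lipschitz function of independent standard Gaussians, so concentration finishes the proof. $\square$

## B Expected numbers of equilibria and traps

The field $Y$ is Gaussian and nondegenerate at each point. It is real analytic, because the spectral measure of $Df$ has Gaussian tails. Its zeros are therefore almost surely nondegenerate, and the weighted Kac–Rice formula applies [19, Theorems 6.2 and 6.4, Proposition 6.5].

Let $H=(m+\rho u)I+W$, with $u\sim\mathcal N(0,1/d)$ independent of $W$. By Proposition 1, for Borel sets $\Omega$ and $\mathcal A$,
$$
\mathbb E\,\#\{x\in\Omega:\ Y(x)=0,\ (u(x),\nabla Y(x))\in\mathcal A\}=\nu(\Omega)\,\mathbb E\big[|\det H|;\ (u,H)\in\mathcal A\big],\tag{4}
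$$
where
$$
\nu(\Omega)=\Big(\frac d{2\pi}\Big)^{d/2}\int_\Omega e^{-dm^2|x|^2/2}\,dx .
$$
If $m>0$, then $\nu(\mathbb R^d)=m^{-d}$. If $m=0$, then $\nu(B_r)=(r\sqrt e)^de^{o(d)}$ and $\nu([-L,L]^d)=e^{O(d\log d)}$.

**Traps and the iteration.** Fix $\lambda>0$. The matrix $H$ has a density. So by (4), almost surely no equilibrium has a Jacobian $\nabla DF$ with an eigenvalue on the imaginary axis or equal to $1/\lambda$. In particular, each trap attracts (1) for all sufficiently small learning rates.

For the other equilibria we argue as in [20]. The map $\Phi=\mathrm{id}-\lambda DF$ is a local diffeomorphism at each of them, and its derivative has an eigenvalue of modulus greater than $1$. An orbit converging to such a point eventually lies in its local center-stable manifold, which is a null set. Since $\Phi$ is analytic and $\det\nabla\Phi(0)\ne0$ almost surely, preimages of null sets under $\Phi$ are null. There are countably many equilibria, so the claim in §2 follows.

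**The exponent.** Put
$$
\Theta(s)=U(m+\rho s)-\frac{s^2}2,\qquad u_*=\frac{1+\tau-m}\rho .
$$
The function $\Theta$ is $C^1$, and $\Theta''\le-1/(1+\tau)$ except at two points. Hence it is strongly concave. Direct substitution gives the following.

- If $0\le m<1$, the maximizer is $\rho m<u_*$, and
$$
\max\Theta=\frac{m^2-1}2,\qquad \max_{s\ge u_*}\Theta(s)=\Theta(u_*)=-(1-m)-\frac{(1-m)^2}{2\tau}.\tag{5}
$$
- If $m>1$, the maximizer is $\rho/m>u_*$, and $\max\Theta=\log m$.

**Proposition 4.** *As $d\to\infty$:*

*(a) $\mathbb E[|\det H|;\ H\text{ stable},\ u\le u_*-\varepsilon]\le e^{-cd^2}$ for each $\varepsilon>0$;*

*(b) $\frac1d\log\mathbb E|\det H|\to\max\Theta$ and $\frac1d\log\mathbb E[|\det H|;\ H\text{ stable}]\to\max_{s\ge u_*}\Theta(s)$;*

*(c) if $m>1$, then $\mathbb E[|\det H|;\ H\text{ not stable}]\le m^de^{-cd}$.*

*Proof.* Condition on $u$, apply Proposition 2 and integrate. This gives $\mathbb E(\det H)^2\le e^{O(d)}$ and, for every closed interval $J$, bounded or not,
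$$
\mathbb E[|\det H|;\ u\in J]\le\exp\big(d\max_J\Theta+o(d)\big).\tag{6}
$$

(a) On the event in question, $(1+\tau-\rho\varepsilon)I+W$ is stable. Apply the Cauchy–Schwarz inequality and Proposition 3(a).

(b) The upper bounds follow from (6), part (a) and the continuity of $\Theta$. For the lower bounds, take a compact interval $J$ of positive length and set
$$
\phi(z)=\frac1{|J|}\int_J\log|m+\rho s+z|\,ds .
$$
This function is continuous and bounded below on $\mathbb C$. If $z_1,\dots,z_d$ are the eigenvalues of $W$, Jensen's inequality gives
$$
\frac1{|J|}\int_Je^{-ds^2/2}\big|\det((m+\rho s)I+W)\big|\,ds\ \ge\ \exp\Big(\sum_j\phi(z_j)-\frac d{2|J|}\int_Js^2\,ds\Big).
$$
Apply (F1) to $\phi$ truncated from above. For every $\varepsilon>0$, the right side is w.h.p. at least $\exp(d(\min_J\Theta-\varepsilon))$. If $J\subset(u_*,\infty)$, then by Proposition 3(b) all matrices in the integral are w.h.p. stable. Take expectations, and choose $J$ short and close to the relevant maximizer.

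(c) Choose $s_1\in(u_*,\rho/m)$. By (6), the event $u\le s_1$ contributes at most $e^{d\Theta(s_1)+o(d)}$, and $\Theta(s_1)<\log m$. Conditionally on any $u>s_1$, Proposition 3(b) bounds the probability of instability by $e^{-cd}$. By Cauchy–Schwarz and Proposition 2, this range contributes at most $m^de^{-cd/2+o(d)}$. $\square$

## C Existence of traps with high probability

We first find an approximate trap with a stability margin, and then correct it to an exact one. The second moment method gives the approximate trap with probability $e^{-\epsilon d}$ for a small $\epsilon$, and isoperimetry raises this probability to $1-o(1)$. Combining a second moment bound with concentration in this way goes back to Frieze [21].

**Proposition 5.** *There is an absolute constant $p$ with the following property. Let $\varepsilon>0$ and $u_0\ge0$ satisfy $m+\rho u_0\ge1+\tau+\varepsilon$, and let $0<\kappa\le\kappa(\varepsilon)$. Put*
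$$
Q=\frac{2(1+u_0)}{a\kappa},\qquad r_0=Q^pe^{u_0^2/2}.
$$
*For all large $d$, let $\Omega\subset\{x:m|x|\le1\}$ be a bounded Borel set with volume at least that of $B_{r_0}$. Then w.h.p. at least $2^{d-1}$ traps lie within distance $\kappa$ of $\Omega$ and have depth within $\kappa$ of $u_0$.*

*The same holds for the ordinary gradient, with $a=\rho=1$. The traps obtained are then strict local minima.*

*Proof.* The proof uses only Propositions 1 and 3(b) and the fact that $\psi$ is odd and $1$-Lipschitz. All of these remain valid for $\psi(s)=s$.

*Step 1: dimension-free estimates.* For $|q|\le1$, the functions $\Psi_q(k)=\sum_iq_i\psi(k_i)$ and $q\cdot k$ are odd and $1$-Lipschitz. Their Gaussian $L^8$ norms are therefore bounded by an absolute constant. By (2) and Hölder's inequality, every derivative of order at most $3$ of $f$ or $q\cdot Df$, taken along unit vectors, has standard deviation bounded by an absolute constant. It follows that there is an absolute constant $C_1\ge1$ with the three properties below.

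(i) Every $h$ in the Cameron–Martin space $\mathcal H$ of $f$ satisfies
$$
|h(x)|,\ |Dh(x)|,\ \|\nabla Dh(x)\|\le C_1\|h\|_{\mathcal H}.
$$
Indeed, the value of a linear functional at $h$ is at most its standard deviation times $\|h\|_{\mathcal H}$.

(ii) For every $x$ and $K\ge1$, with probability at least $1-e^{-2Kd}$,
$$
\sup_{|y-x|\le1}\max\big(|\nabla f(y)|,\ \|\nabla^2Df(y)\|\big)\le C_1\sqrt{Kd}.
$$
Here the second norm is that of a trilinear form. Each of the two suprema is that of a centered Gaussian process on a product of at most four unit balls of $\mathbb R^d$. The process has bounded variance, and its canonical metric is at most a constant times the Euclidean one. Dudley's bound gives expectation $O(\sqrt d)$, and concentration gives the tail.

(iii) Let $X(x)=(f(x),Df(x)/a)$, a standard Gaussian vector in $\mathbb R^{d+1}$. The cross-covariance matrix of $X(x)$ and $X(y)$ has norm at most $C_1/(a^2|x-y|)$.

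To prove (iii), note that a unit linear combination of the entries of $X$ has multiplier $P=q_0+\mathrm i\Psi_q/a$ with $q_0^2+|q|^2=1$. For two such multipliers put $T=P\overline{P'}$, and let $z=x-y$ and $e=z/|z|$. Gaussian integration by parts gives
$$
\mathrm i|z|\,\mathbb E_k[e^{\mathrm ik\cdot z}T]=\mathbb E_k\big[e^{\mathrm ik\cdot z}\big((e\cdot k)T-\partial_eT\big)\big].
$$
The right side is $O(a^{-2})$ by Hölder's inequality. Now use (2).

*Step 2: parameters.* Set
$$
\delta=Q^{-p_1},\quad \ell=Q^{p_2},\quad K=\frac{u_0^2}2+\log\frac1\delta+2,\quad \Lambda=\frac{C_1\sqrt K}a,\quad \theta=\frac{C_1}{a^2\ell}.
$$
We have $Q\ge\max(2,1/a,1/\kappa)$, $K\le(p_1+2)Q^2$ and $\Lambda\ge1$. So we can choose first $p_1$ and then $p_2$, both absolute, such that
$$
8\Lambda\delta\le\kappa^2,\qquad 3\Lambda\sqrt\theta\le\delta,\qquad \ell>2.\tag{7}
$$
In particular $\theta<1$. Take $p=p_1+p_2+5$, so that $r_0\ge4\ell e^K$.

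By comparing volumes, a maximal $\ell$-separated subset of $\Omega$ has at least $(4e^K)^d$ points. It therefore contains $2^d$ disjoint groups of $n=\lceil e^{Kd}\rceil$ points. Fix one group $x_1,\dots,x_n$. All bounds below are uniform over the groups.

*Step 3: the second moment.* Define
$$
A_j=\{|u(x_j)-u_0|\le\delta,\ |Y(x_j)|\le\delta\},\qquad G_j=\{\mathfrak s((m+\rho u_0)I+W(x_j))\ge2\kappa\}.
$$
By Propositions 1 and 3(b), $G_j$ is independent of $A_j$ and has probability at least $\frac12$ for large $d$. Since $m|x_j|\le1$, the Gaussian densities give, for large $d$,
$$
\mathbb P(A_j)\ge e^{-du_0^2/2}\,(\delta\sqrt e)^d\,e^{-d(1+\delta)^2/2}\,e^{-o(d)}\ge e^{-Kd}.
$$
The event $A_j$ depends only on $X(x_j)$. For $i\ne j$, the cross-covariance of $X(x_i)$ and $X(x_j)$ has norm at most $\theta$, by (iii). Diagonalize it by a singular value decomposition and apply two-function hypercontractivity. This gives
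$$
\mathbb P(A_i\cap A_j)\le\big(\mathbb P(A_i)\mathbb P(A_j)\big)^{1/(1+\theta)}\le e^{2\theta Kd}\,\mathbb P(A_i)\mathbb P(A_j).
$$
Let $N=\sum_j\mathbf 1_{A_j\cap G_j}$ and $b=\sum_j\mathbb P(A_j)\ge1$. Then
$$
\mathbb P(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{b^2/4}{b+b^2e^{2\theta Kd}}\ge\frac18e^{-2\theta Kd}.
$$

*Step 4: amplification.* By Gaussian isoperimetry, if a set of probability at least $e^{-s^2/2}$ is enlarged by the Cameron–Martin ball of radius $s+t$, the result has probability at least $1-e^{-t^2/2}$. Hence w.h.p. $f=f_0+h$, where $f_0\in\{N>0\}$ and $\|h\|_{\mathcal H}\le3\sqrt{\theta Kd}$.

By (i) and (7), adding $h$ changes each of $u$, $Y$ and $\nabla Y$ by at most $3\Lambda\sqrt\theta\le\delta$. On $A_j\cap G_j$ we have $\mathfrak s(\nabla Y(x_j))\ge2\kappa-\delta$. So w.h.p. some $j$ satisfies
$$
|u(x_j)-u_0|\le2\delta,\qquad |Y(x_j)|\le2\delta,\qquad \mathfrak s(\nabla Y(x_j))\ge2\kappa-2\delta\ge\kappa.\tag{8}
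$$

*Step 5: an exact trap.* By (ii) and a union bound, w.h.p. $u$ and $\nabla Y$ are $\Lambda$-Lipschitz on the unit balls about all of $x_1,\dots,x_n$. Take $j$ as in (8), and put $\eta=\kappa/(2\Lambda)\le\kappa/2$. On the closed ball of radius $\eta$ about $x_j$, consider the map
$$
y\mapsto y-\nabla Y(x_j)^{-1}Y(y).
$$
Its derivative has norm at most $\Lambda\eta/\kappa=\frac12$. It moves $x_j$ by at most $2\delta/\kappa\le\eta/2$, by (7). So it is a contraction of the ball into itself, and its fixed point $y$ satisfies
$$
Y(y)=0,\qquad \mathfrak s(\nabla Y(y))\ge\kappa/2,\qquad |u(y)-u_0|\le2\delta+\kappa/2\le\kappa .
$$

Each group thus yields a suitable trap with probability $1-o(1)$. Markov's inequality, applied to the number of groups that fail, shows that w.h.p. at least half of the $2^d$ groups succeed. Their traps are distinct because $\ell>2\eta$. $\square$

## D Proofs of the theorems in §3.2

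*Proof of Theorem 1.* Here $m=0$, so $u_*=\rho+1/\rho$.

(a) By (4) and Proposition 4(a), the expected number of traps in the box with depth at most $u_*-\varepsilon$ is at most $e^{O(d\log d)-cd^2}$. Apply Markov's inequality.

(b) After increasing $u_0$ slightly and decreasing $\varepsilon$, we may assume $\rho u_0>1+\tau$. Apply Proposition 5 with $\Omega=[-L/2,L/2]^d$ and a sufficiently small $\kappa\le\min(\varepsilon,L/2)$. The volume condition holds for large $d$, since the volume of $B_{r_0}$ decays faster than exponentially. $\square$

*Proof of Theorem 2.* (a) Put $u_0=(1-\varepsilon/2)\sqrt{2\log r}$. For large $r$,
$$
\rho u_0\ge1+\varepsilon/2\ge1+\tau+\varepsilon/4 .
$$
By (3), $1/a\le C_0\sqrt{2\log r}$. With $\kappa=\kappa(\varepsilon/4)$, the radius in Proposition 5 is therefore
$$
r_0=O\big((\log r)^p\big)\,r^{(1-\varepsilon/2)^2},
$$
which is at most $r-1$ for large $r$. Taking $\Omega=B_{r-1}$, we obtain w.h.p. at least $2^{d-1}$ traps in $B_r$, each of depth at least $u_0-1$.

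Cover $B_r$ by at most $(3r)^d$ unit balls. On each of them $\mathbb E\sup(-f)\le C\sqrt d$ by Dudley's bound, with $C$ absolute. Concentration and a union bound give w.h.p.
$$
\max_{B_r}u\le\sqrt{2\log(3r)}+C+1 .
$$
By Theorem 1(a), w.h.p. every trap in $B_r$ has depth at least $1/\rho=(1-\varepsilon)\sqrt{2\log r}$. For large $r$ this is at least $(1-2\varepsilon)\max_{B_r}u$, as required.

Finally, apply Proposition 5 to the ordinary gradient with target depth $3$. For large $r$, it gives w.h.p. at least $2^{d-1}$ local minima in $B_r$ of depth at most $4$. For large $r$ we also have $4\le\varepsilon(u_0-1)\le\varepsilon\max_{B_r}u$.

(b) By (4), (5) and Proposition 4(b), the expected number of traps in $B_r$ is
$$
\exp\Big(d\Big[\log r-\frac12-\frac1{2\rho^2}\Big]+o(d)\Big).
$$
The bracket is negative by hypothesis. $\square$

*Proof of Theorem 3.* (a) By (4) and Proposition 4(c), w.h.p. every equilibrium is a trap. Each is nondegenerate, so each then has positive Jacobian determinant.

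Stationarity, Gaussian tails of suprema over unit cubes, and the Borel–Cantelli lemma give $|Df(x)|=o(|x|)$ almost surely as $|x|\to\infty$. Hence $Y$ points outward on all large spheres. Its zeros are finite in number, and by degree theory the signs of their determinants sum to $1$. So there is exactly one zero.

(b) The two limits follow from (4), (5) and Proposition 4(b). With $y=1-m$,
$$
\log\frac1m-y=\sum_{j\ge2}\frac{y^j}j\le y^2\Big(\frac12+\log\frac1m\Big)\le y^2\Big(\frac12+\log\frac1\mu\Big),
$$
because $m\ge\mu$. So the second limit is negative when $\rho^{-2}>1+2\log(1/\mu)$, and w.h.p. there is no trap. The statement about (1) follows from Appendix B.

(c) Put $R=1/\mu$ and $u_0=(1-\varepsilon/2)\sqrt{2\log R}$. If $\tau\le\varepsilon/4$, then $\rho u_0\ge1+\varepsilon/2\ge1+\tau+\varepsilon/4$. If $\tau>\varepsilon/4$, then $\rho u_0\ge3\ge1+\tau+\varepsilon/4$ for large $R$.

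By (3), $1/a\le C_0\sqrt{2\log R}$. With $\kappa=\kappa(\varepsilon/4)$ we get, uniformly over the admissible $\sigma$ and for large $R$,
$$
r_0=O\big((\log R)^p\big)\,R^{(1-\varepsilon/2)^2}\le\frac R{C_0\sqrt{2\log R}}\le\frac1m .
$$
Apply Proposition 5 with $\Omega=B_{1/m}$. $\square$
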